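# Lifting Order Properties from Worlds to Formulas in the Logic of Relative Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern lifted a partial likelihood order on worlds to an order on sets of worlds and axiomatized the resulting logic. To handle total preorders, he took modularity, the property that characterizes their strict parts, and restated it with formulas in place of worlds. We ask for which other universal properties of orders this recipe works. It is sound for continuum many of them, including those defining interval orders and semiorders. Forbidding a single finite order survives the lift exactly when that order consists of two incomparable chains with at least three elements in all. It is decidable whether one finite order has all the surviving universal properties of another. However, modularity is the only nontrivial property for which the recipe is both sound and complete. More generally, a proper extension of Halpern's system by *pure* schemes, which compare only schematic letters, is sound and complete for some class of orders if and only if it proves modularity.

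## 1 INTRODUCTION

A likelihood order $\succ$ on worlds induces an order $\succ^*$ on sets of worlds. In the finite case, a nonempty set $U$ is more likely than $V$ if each world of $V$ lies below a world of $U$. Building on Lewis [1973], Halpern [1996, 1997] used this lift to interpret formulas $\varphi\gg\psi$ over partial orders, and gave a sound and complete axiom system AX.

His treatment of total preorders suggests a general recipe. Their strict parts are the *modular* orders, those in which $x\succ y$ implies $x\succ z$ or $z\succ y$. Halpern shows that the lift of a modular order is modular. He then obtains a complete system by adding the same condition to AX, now read as a statement about formulas:

L5. $(\varphi_1\gg\varphi_2)\Rightarrow((\varphi_1\gg\varphi_3)\vee(\varphi_3\gg\varphi_2))$.

Many familiar classes lie between the modular orders and the class of all partial orders. Semiorders and interval orders, for example, describe an agent who cannot detect small differences in likelihood. They too are defined by universal conditions that can be copied from worlds to formulas. When is the copy sound, and when is it complete?

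The copy is sound exactly when the property is preserved by the lift. We show that all conditions forbidding a certain kind of cycle are preserved, which gives continuum many examples. We determine all the preserved properties that forbid a single finite order. We also give an effective criterion for a finite order to have every preserved property of another.

Completeness is much rarer. Call a scheme *pure* if, as in L5, the arguments of $\gg$ are bare schematic letters, with no connectives or constants. Our main result, Theorem 3.4, is the following.

> An extension of AX by pure schemes is sound and complete for some class of orders if and only if it has the same theorems as AX or it proves L5.

For example, the logic saying that $\gg$ is an interval order is not the logic of interval orders, nor of any other class of finite or infinite orders. Halpern's two completeness theorems are the only ones in which the same pure conditions describe both the worlds and the formulas.

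Section 2 studies preservation, and Section 3 proves the main theorem. Section 4 gives the effective criterion. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 FROM PROPERTIES OF WORLDS TO PROPERTIES OF SETS OF WORLDS

An *order* is a pair $P=(W,\succ)$ with $\succ$ irreflexive and transitive. The set $W$ may be infinite or empty. Halpern starts with a preorder, but only its strict part matters here, so we write $u\succeq v$ for "$u\succ v$ or $u=v$". We say that $P$ *contains* $Q$ if $Q$ is isomorphic to an induced suborder of $P$. The *height* of a finite order is the size of its largest chain.

We write $\mathbf k$ for a chain with $k$ elements, $\mathbf k+\mathbf l$ for two disjoint and mutually incomparable chains, and $n\cdot\mathbf h$ for $n$ such chains of size $h$. The order $P\oplus Q$ is obtained by placing all of $P$ below all of $Q$.

**Definition 2.1:** A world $u$ *dominates* $V$ if no $v\in V$ satisfies $v\succ u$. As in [Halpern 1996], $U\succ^*V$ holds if $U\ne\emptyset$ and, for each $v\in V$, some $u\in U$ with $u\succ v$ dominates $V$. The *lift* of $P$ is $P^*=(2^W,\succ^*)$, and $P^{*n}$ is the result of lifting $n$ times.

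A (universal) *property* is a nonempty class of orders, closed under isomorphism, that includes an order iff it includes all its finite suborders. It is *nontrivial* if some order lacks it. It is *preserved* if $P^*$ has it whenever $P$ does. ∎

Halpern [1996, Lemma 2.4 and Proposition 2.5(c)] shows that $P^*$ is an order with two further features. It is *orderly*: $U\succ^*V$ remains true if $U$ grows or $V$ shrinks. It also has the *union property*: $U\succ^*V_1$ and $U\succ^*V_2$ imply $U\succ^*V_1\cup V_2$. For finite sets, the domination clause is redundant.

If $P$ contains $Q$, then $P^*$ contains $Q^*$. Moreover, $P^*$ contains $\mathbf 1\oplus P$, formed by the empty set and the singletons.

Our first lemma reduces questions about infinite orders to questions about finite ones. Let ${\downarrow}U=\{w: u\succeq w\text{ for some }u\in U\}$.

**Lemma 2.2:** *Given $U_1,\ldots,U_n\subseteq W$, there is a finite $W_0\subseteq W$ such that the sets $U_i'={\downarrow}U_i\cap W_0$ satisfy $U_i'\succ^*U_j'$ iff $U_i\succ^*U_j$.*

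**Proof:** We first show that, in every order,

$$U\succ^*V\ \text{ iff }\ U\neq\emptyset\text{ and each }b\in{\downarrow}V\text{ is strictly below some }a\in{\downarrow}U\setminus{\downarrow}V.\tag{1}$$

Suppose that $U\succ^*V$ and $b\in{\downarrow}V$. Some $u\in U$ with $u\succ b$ dominates $V$. If $u\notin V$, then $u\notin{\downarrow}V$. If $u\in V$, there is $u'\in U$ with $u'\succ u$, and $u'\notin{\downarrow}V$ because $u$ dominates $V$. Conversely, if $a\in{\downarrow}U\setminus{\downarrow}V$, then any $u\in U$ with $u\succeq a$ dominates $V$. This proves (1).

Put $A_i={\downarrow}U_i$. Select one world from each nonempty $A_i$. Whenever $U_i\ne\emptyset$ and $U_i\succ^*U_j$ fails, also select a counterexample $b$ to (1). Then, for each selected $b$ and each pair $i,j$ with $U_i\succ^*U_j$ and $b\in A_j$, select some $a\succ b$ in $A_i\setminus A_j$. Repeat this for the new worlds.

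The set $\{l:a\in A_l\}$ is a proper subset of $\{l:b\in A_l\}$, so the process stops after at most $n$ rounds. Let $W_0$ consist of the selected worlds. Each $U_i'$ is downward closed in $W_0$, and (1), applied within $W_0$, gives the result. ∎

A *pure condition* is a Boolean combination of statements $x_i\succ x_j$. An order satisfies it if it holds under every assignment to the variables. A map $f$ from $Q$ to $P$, not necessarily injective, is *faithful* if $x\succ y$ iff $f(x)\succ f(y)$. In that case $Q$ satisfies all the pure conditions that $P$ does. Pure conditions do not mention equality, but for preserved properties this is no restriction.

**Lemma 2.3:** *If a finite order $Q$ maps faithfully into $P$, then some $P^{*n}$ contains $Q$. Consequently, every preserved property is defined by pure conditions.*

**Proof:** Let $f$ be faithful and let $d=|Q|$. The order $P^{*d}$ contains $\mathbf d\oplus P$. Name the elements of $\mathbf d$ as $c_x$, for $x\in Q$. Then $x\mapsto\{f(x),c_x\}$ embeds $Q$ in $(\mathbf d\oplus P)^*$.

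It follows that an order has a given preserved property iff no finite order lacking the property maps faithfully into it. For each such finite order, this is a pure condition. ∎

To produce preserved properties, we consider two kinds of *step* in an order. There is a *strict* step from $x$ to $y$ if $y\succ x$, and a *weak* step from $x$ to $y$ if not $x\succ y$. The kind, $\mathsf s$ or $\mathsf w$, is part of the step. The *type* of a walk is the sequence of kinds of its steps. A *cycle condition* says that there is no closed walk of a given type, where the type includes at least one $\mathsf s$.

For $k,l\ge1$ and $k+l\ge3$, a closed walk of type $\mathsf s^{k-1}\mathsf w\,\mathsf s^{l-1}\mathsf w$ is the same thing as a copy of $\mathbf k+\mathbf l$. Indeed, it consists of chains $a_1\prec\cdots\prec a_k$ and $b_1\prec\cdots\prec b_l$ with neither $a_k\succ b_1$ nor $b_l\succ a_1$. If $a_i\succeq b_j$, then $a_k=b_1$, which gives the contradiction $b_l\succ a_1$. The case $b_j\succeq a_i$ is symmetric.

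Thus cycle conditions define the modular orders (no $\mathbf2+\mathbf1$), the *interval orders* (no $\mathbf2+\mathbf2$), and the *semiorders* (no $\mathbf2+\mathbf2$ or $\mathbf3+\mathbf1$).

**Lemma 2.4:** *Let $P$ be finite, and let $e$ be a step in $P^*$ from $V$ to $U$, both nonempty. There is a map $\sigma_e:V\to U$ such that a step of the same kind as $e$ leads from each $v$ to $\sigma_e(v)$. If $e$ is weak, $\sigma_e$ can be taken to be constant.*

**Proof:** For a strict step, this is the definition of $U\succ^*V$. For a weak step, $V\succ^*U$ fails, so some $u\in U$ is below no element of $V$. Map everything to $u$. ∎

**Proposition 2.5:** *Every property defined by cycle conditions is preserved.*

**Proof:** Take a closed walk in $P^*$ that has a strict step. We find one of the same type in $P$. By Lemma 2.2, we can assume that $P$ is finite. The only step into $\emptyset$ is the weak step from $\emptyset$, so the walk avoids $\emptyset$. Since $P^*$ is an order, the walk also has a weak step. The composition of the maps $\sigma_e$ around the walk is therefore constant, and so has a fixed point. Following this point around gives the required walk. ∎

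**Example 2.6:** For real $\rho\in(1,2)$, let $\mathcal C_\rho$ consist of the orders in which every closed walk has at most $\rho$ times as many strict steps as weak ones. This is essentially the ratio studied by Hamburger et al. [2018]. Each $\mathcal C_\rho$ is preserved, and includes $\mathbf2+\mathbf1$.

These properties are nontrivial and pairwise distinct. Given integers $b<a<2b$, order $\{0,\ldots,a+b-1\}$ by putting $i\succ j$ iff $i-j\ge b$ and $i-j\ne a$. This is transitive because $2b>a$. A strict step adds at least $b$, and a weak step subtracts at most $a$, so every closed walk has ratio at most $a/b$. Repeatedly adding $b$ modulo $a+b$ gives a closed walk with exactly this ratio. Hence the order is in $\mathcal C_\rho$ iff $a/b\le\rho$. ∎

The limits on preservation come from the following lemma.

**Lemma 2.7:**

*(a) If $Q$ has at most $n$ elements and height at most $h$, then $(n\cdot\mathbf h)^*$ contains $\mathbf1\oplus Q$.*

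*(b) If $k=nh$, then $(\mathbf k+\mathbf k)^*$ contains $n\cdot\mathbf h$.*

**Proof:** For (a), use a chain $(z,1)\prec\cdots\prec(z,h)$ for each $z\in Q$. Let $\mathrm{rk}(x)$ be the size of the largest chain of $Q$ with top $x$, and put

$$U_x=\{(z,\mathrm{rk}(x)):x\succeq z\}.$$

These sets are nonempty and distinct. If $x\succ y$, then $U_x\succ^*U_y$. Conversely, if $U_x\succ^*U_y$, then $(y,\mathrm{rk}(y))$ is below an element of $U_x$. So $x\succeq y$ and $\mathrm{rk}(x)>\mathrm{rk}(y)$, whence $x\succ y$. The empty set supplies the bottom element.

For (b), call the chains $a_1\prec\cdots\prec a_k$ and $b_1\prec\cdots\prec b_k$. We have $\{a_s,b_t\}\succ^*\{a_{s'},b_{t'}\}$ iff $s>s'$ and $t>t'$. So the sets $\{a_{(j-1)h+i},\,b_{(n-j)h+i}\}$, for $1\le j\le n$ and $1\le i\le h$, form a copy of $n\cdot\mathbf h$. ∎

**Theorem 2.8:**

*(a) Every nontrivial preserved property excludes $\mathbf k+\mathbf k$ for some $k$.*

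*(b) Let $Q$ be finite and nonempty. The property of not containing $Q$ is preserved iff $Q$ is isomorphic to $\mathbf k+\mathbf l$ for some $k,l\ge1$ with $k+l\ge3$.*

**Proof:** By Lemma 2.7, each finite order is contained in some $(\mathbf k+\mathbf k)^{*2}$. This proves (a).

In (b), sufficiency follows from Proposition 2.5. For necessity, (a) shows that $Q$ is contained in some $\mathbf k+\mathbf k$. So it remains to exclude single chains and $\mathbf1+\mathbf1$. The lift of a chain with $k-1$ elements contains $\mathbf k$. The lift of the chain $a\prec b$ has the incomparable elements $\{b\}$ and $\{a,b\}$. ∎

For example, being series-parallel is not preserved. Neither is having width at most $d$, or dimension at most $d$, for any $d\ge2$.

## 3 LOGICS WITH PURE AXIOMS

Fix an infinite set of primitive propositions. The language consists of Boolean combinations of formulas $\varphi\gg\psi$, with $\varphi$ and $\psi$ propositional. A *structure* $M$ on an order gives each world a truth assignment, and different worlds may have the same one. The *definable* sets of $M$ are the extensions $[\![\varphi]\!]$ of propositional formulas, and $M\models\varphi\gg\psi$ iff $[\![\varphi]\!]\succ^*[\![\psi]\!]$.

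Write $K\varphi$ for $\neg(\neg\varphi\gg\mathit{false})$. The system AX has modus ponens, all instances of tautologies (L1), the formulas $K\varphi$ for propositional tautologies $\varphi$, and the following schemes:

L2. $\neg(\varphi\gg\varphi)$

L3. $((\varphi_1\vee\varphi_2\gg\varphi_3)\wedge(\varphi_1\vee\varphi_3\gg\varphi_2))\Rightarrow(\varphi_1\gg\varphi_2\vee\varphi_3)$

L4. $(K(\varphi\Rightarrow\varphi')\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg\psi))\Rightarrow(\varphi'\gg\psi')$

We use Theorems 3.1 and 3.2 of [Halpern 1997]: AX is sound and complete for all structures, and AX+L5 is sound and complete for structures on modular orders. (The empty structure is admitted, since AX does not prove $\mathit{true}\gg\mathit{false}$.)

Given a set $\Theta$ of pure conditions, AX+$\Theta$ adds all the formulas obtained from members of $\Theta$ by replacing $\succ$ with $\gg$ and variables with propositional formulas. These axioms hold in all structures on $P$ iff $P^*$ satisfies $\Theta$. In particular, AX+$\Theta$ is sound for the property defined by $\Theta$ iff that property is preserved.

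A system is *frame complete* if, for some class of orders, its theorems are exactly the formulas true in all structures on those orders.

We begin with the positive cases. They are conveniently handled using an axiom that is not pure, a comparative version of disjunctive rationality [Freund 1993]:

D. $(\varphi_1\vee\varphi_2\gg\psi)\Rightarrow((\varphi_1\gg\psi)\vee(\varphi_2\gg\psi))$.

**Proposition 3.1:** *For every set $\Theta$ of pure conditions, AX+D+$\Theta$ is sound and complete for the interval orders whose lifts satisfy $\Theta$.*

**Proof:** For soundness, suppose that $U_1\cup U_2\succ^*V$ in an interval order. Apply Lemma 2.2 to $U_1$, $U_2$, $U_1\cup U_2$, and $V$. Its construction commutes with unions, so we can assume that the order is finite. As there is no $\mathbf2+\mathbf2$, the sets $\{v:u\succ v\}$ are nested. Hence a single $u\in U_1\cup U_2$ is above all of $V$, and D holds.

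For completeness, let $\varphi$ be consistent, and let $\Phi_0$ be a finite set including its primitive propositions. Up to equivalence, there are finitely many propositional formulas over $\Phi_0$. Strengthen $\varphi$ to a consistent formula $\varphi'$ that decides every comparison between their representatives. By the completeness of AX, $\varphi'$ has a model $M$. Every instance of D or $\Theta$ over $\Phi_0$ holds in $M$. Otherwise it would fail in all models of $\varphi'$, and AX would derive its negation from $\varphi'$.

Let $\mathcal F$ be the finite algebra of sets definable in $M$ over $\Phi_0$, and let $P$ consist of its atoms, ordered by $\succ^*$. By orderliness, the union property, and D, sets $U,V\in\mathcal F$ satisfy $U\succ^*V$ iff $U\neq\emptyset$ and every atom in $V$ is below an atom in $U$. Thus taking unions is an isomorphism from $P^*$ to $(\mathcal F,\succ^*)$.

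It follows that $P^*$ satisfies $\Theta$, and that $\varphi$ holds on $P$ when each atom gets its own truth assignment. It also follows that D holds for all subsets of $P$. The two tops and the set of bottoms of a $\mathbf2+\mathbf2$ would violate D, so $P$ is an interval order. ∎

The negative cases rest on two constructions. In each, the definable sets of a structure form a simple order, yet a formula true in the structure forces a richer order on worlds. The first extends Example 3.3 of [Halpern 1996].

**Lemma 3.2:** *For each $n\ge2$ there is a formula $\alpha_n$ such that*

*(a) $\alpha_n$ has a finite model whose definable sets map faithfully into $\mathbf1\oplus(\mathbf2+\mathbf1)$;*

*(b) every model of $\alpha_n$ contains $n\cdot\mathbf2$.*

**Proof:** Let $\alpha_n$ be

$$(q\gg\mathit{false})\wedge\Big(\bigvee_{j\le n}p_j\gg q\Big)\wedge\bigwedge_{j\le n}\neg\Big(\bigvee_{l\ne j}p_l\gg q\Big).$$

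For (a), take $n$ incomparable chains $b_j\prec t_j$. Make $p_j$ true only at $t_j$, make $q$ true exactly on $B=\{b_1,\ldots,b_n\}$, and make all other propositions false. Then $\alpha_n$ holds. A definable set includes $B$ or misses it. So, for nonempty definable $U$ and $V$, we have $U\succ^*V$ iff $V=B$ and $U$ includes all the $t_j$. Send $\emptyset$ to the bottom element and $B$ to the lower element of $\mathbf2$. Send the sets including all the $t_j$ to the upper element of $\mathbf2$, and all other sets to the remaining element. This map is faithful.

For (b), take any model. The $j$th negative conjunct gives a $q$-world $v_j$ such that no world above $v_j$ that dominates $[\![q]\!]$ satisfies any $p_l$ with $l\ne j$. The second conjunct then gives a world $u_j\succ v_j$ that dominates $[\![q]\!]$ and satisfies $p_j$. Consequently $u_l\succ v_j$ fails whenever $l\neq j$. Any two of the chains $v_j\prec u_j$ thus form a closed walk of type $\mathsf{swsw}$, that is, a copy of $\mathbf2+\mathbf2$. ∎

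**Lemma 3.3:** *For all $n,h\ge2$ there is a formula $\beta_{n,h}$ such that*

*(a) $\beta_{n,h}$ has a finite model whose nonempty definable sets form an order of height at most 2;*

*(b) every model of $\beta_{n,h}$ contains $n\cdot\mathbf h$.*

**Proof:** Use propositions $g$ and $p_{j,i}$, for $1\le j\le n$ and $0\le i\le h$. Let $\beta_{n,h}$ be the conjunction over all $j$ of

$$(p_{j,0}\gg\mathit{false})\wedge\bigwedge_{0\le i<h}\big((g\vee p_{j,i+1})\gg p_{j,i}\big)\wedge\neg\Big(\big(g\vee\bigvee_{l\ne j}p_{l,h}\big)\gg p_{j,0}\Big).$$

For (a), take $n$ incomparable chains $c_{j,0}\prec\cdots\prec c_{j,h}$. Add a world $z$ and worlds $d_{j,i}\prec z$ for $0\le i<h$, with no further comparabilities. Make $g$ true only at $z$, and $p_{j,i}$ true only at $c_{j,i}$ and (if $i<h$) at $d_{j,i}$. Make all other propositions false. The positive conjuncts hold, and $c_{j,0}$ witnesses the $j$th negative one.

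Suppose that $U\succ^*V$, with $V$ nonempty and definable. Then $V$ has no maximal world of the structure. Since $c_{j,i}$ and $d_{j,i}$ have the same truth assignment, $V$ includes some $d_{j,i}$. Hence $z\in U$, and so no set is above $U$. This proves (a).

For (b), take any model and fix $j$. There is a $p_{j,0}$-world $v_{j,0}$ such that no world above it that dominates $[\![p_{j,0}]\!]$ satisfies $g$ or any $p_{l,h}$ with $l\ne j$. Choose $v_{j,1}\succ v_{j,0}$ that dominates $[\![p_{j,0}]\!]$ and satisfies $g\vee p_{j,1}$. Every $w\succeq v_{j,1}$ also dominates $[\![p_{j,0}]\!]$. Therefore

$$\text{no }w\succeq v_{j,1}\text{ satisfies }g\text{ or any }p_{l,h}\text{ with }l\neq j.\tag{2}$$

The positive conjuncts now yield a chain $v_{j,1}\prec\cdots\prec v_{j,h}$ in which $v_{j,i}$ satisfies $p_{j,i}$. If $v_{l,i'}\succeq v_{j,i}$ for some $l\ne j$ and $i,i'\ge1$, then $v_{l,h}\succeq v_{j,1}$, contrary to (2). So these $n$ chains are disjoint and mutually incomparable. ∎

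**Theorem 3.4:** *Let $\Theta$ be a set of pure conditions. Then AX+$\Theta$ is frame complete iff it has the same theorems as AX or it proves all instances of L5.*

**Proof:** AX is frame complete. Modular orders are interval orders, so D is valid on them, and hence provable in AX+L5. If AX+$\Theta$ proves L5, it therefore coincides with AX+D+$\Theta$, which is frame complete by Proposition 3.1.

Conversely, suppose that AX+$\Theta$ is sound and complete for a class $\mathcal K$, and does not prove all instances of L5. The lift of every member of $\mathcal K$ satisfies $\Theta$.

We use the following observation twice. *Suppose that $\varphi$ has a model whose definable sets satisfy $\Theta$, and that all models of $\varphi$ contain $n\cdot\mathbf h$. Then $\mathbf1\oplus Q$ satisfies $\Theta$ for every $Q$ with at most $n$ elements and height at most $h$.* Indeed, all theorems of AX+$\Theta$ hold in the given model, so $\neg\varphi$ is not a theorem. Thus $\varphi$ holds in a structure on some $P\in\mathcal K$. By Lemma 2.7(a), $P^*$ contains $\mathbf1\oplus Q$, which proves the observation.

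Since L5 is unprovable, some member of $\mathcal K$ has a lift that contains $\mathbf2+\mathbf1$. The empty set is below all other sets, so this lift contains $\mathbf1\oplus(\mathbf2+\mathbf1)$. That order therefore satisfies $\Theta$, and so do the definable sets of the models in Lemma 3.2(a). Applying the observation to each $\alpha_n$, we find that $\mathbf1\oplus Q$ satisfies $\Theta$ for all finite $Q$ of height at most 2.

In particular, the definable sets of the models in Lemma 3.3(a) satisfy $\Theta$. Applying the observation to each $\beta_{n,h}$, we find that all finite orders, and hence all orders, satisfy $\Theta$. The added axioms are thus valid in all structures, and are already theorems of AX. ∎

**Corollary 3.5:** *Let $\mathcal C$ be the property defined by a set $\Theta$ of pure conditions. Then AX+$\Theta$ is sound and complete for $\mathcal C$ iff $\mathcal C$ consists of all orders or of exactly the modular orders.*

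**Proof:** Suppose that the system is sound and complete for $\mathcal C$. If it has the same theorems as AX, then every lift satisfies $\Theta$, and so does every order. Otherwise it proves L5, so all members of $\mathcal C$ are modular. By soundness $\mathcal C$ is preserved, so it includes all finite chains. Every finite modular order maps faithfully into a finite chain, so $\mathcal C$ includes all modular orders.

Conversely, both classes are preserved, so soundness holds. Completeness for all orders follows from that of AX. Suppose that $\Theta$ defines modularity. Each instance of L5 follows semantically from the instances of $\Theta$ in the same three formulas, and these are finite in number up to equivalence. So AX+$\Theta$ proves L5, and Halpern's second completeness theorem applies. ∎

If $\Theta$ defines a nontrivial preserved property that includes $\mathbf2+\mathbf1$, then AX+$\Theta$ neither equals AX nor proves L5. It is therefore not frame complete. This covers interval orders, semiorders, and each $\mathcal C_\rho$. The last give continuum many distinct incomplete logics, since the orders on which the logic for $\rho$ is valid are exactly those in $\mathcal C_\rho$. For a preserved property of interval orders, Proposition 3.1 shows that adding D restores completeness.

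## 4 ITERATING THE LIFT

We return to preservation. If a preserved property holds of a finite order $P$, which other finite orders must have it? Searching through $P^*,P^{*2},\ldots$ can confirm that a given order must, but gives no evident point at which to stop. We replace the search with a finite test. Until Theorem 4.4, orders are finite and nonempty.

Let $P^+$ be $P^*$ without the empty set, and let $P^{+n}$ be its $n$th iterate. A *$k$-code* from $Q$ to $P$ is a map $\gamma$ from $k$-step walks in $Q$ to elements of $P$ with the following feature. For every walk $e_0\cdots e_k$, a step of the same kind as $e_k$ leads from $\gamma(e_0\cdots e_{k-1})$ to $\gamma(e_1\cdots e_k)$.

Walks with no steps are just elements, so a 0-code is a faithful map. A $k$-code turns $(k+l)$-step walks into $l$-step walks, so codes can be composed. Every element has a weak step to itself, so every finite walk extends indefinitely in both directions.

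**Lemma 4.1:** *There is a code from $Q$ to $P$ iff $Q$ maps faithfully into some $P^{+n}$.*

**Proof:** For the "if" direction, it suffices to find a code from $P^+$ to $P$. Fix the maps $\sigma_e$ of Lemma 2.4, constant for weak $e$. Every walk of $|P|$ steps in $P^+$ has a weak step, since otherwise these maps would give a chain of $|P|+1$ worlds. So their composition along the walk is constant. Assigning this constant to the walk defines a code.

For the converse, we turn a $(k+1)$-code $\gamma$ into $P$ into a $k$-code $\gamma'$ into $P^+$, and repeat. Put $\gamma'(w)=\{\gamma(ew):ew\text{ is a walk}\}$. Given a walk $e_0\cdots e_k$, let $V=\gamma'(e_0\cdots e_{k-1})$, $U=\gamma'(e_1\cdots e_k)$, and $u=\gamma(e_0\cdots e_k)\in U$. A step of the kind of $e_k$ leads from every element of $V$ to $u$. If it is strict, then $U\succ^*V$. If it is weak, then $V\succ^*U$ fails. ∎

Now let $H$ assign to each $x\in Q$ a nonempty set $H(x)$ of elements of $P$. For a step $e$ from $x$ to $y$, let $R_e\subseteq H(x)\times H(y)$ consist of the pairs joined by a step of the same kind. For a walk $w$, let $R_w$ be the composition of these relations along $w$. An *$e$-move* is a function from $H(x)$ to $H(y)$ whose graph lies in $R_e$.

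**Definition 4.2:** $H$ is a *guide* from $Q$ to $P$ if it satisfies two conditions.

G1. For some $m\ge1$, we can assign an $e_i$-move $F[e_1\cdots e_i]$ to each walk $e_1\cdots e_i$ with $1\le i\le m$, so that $F[e_1\cdots e_m]\circ\cdots\circ F[e_1]$ is constant for every $m$-step walk.

G2. For every nonempty closed walk $w$ at $x$, there is $c\in H(x)$ with $c\,R_w\,c$ that is reachable from each element of $H(x)$ by iterating $R_w$. ∎

G1 says that we can follow a walk in $Q$ by a walk in $P$ in a way that forgets the starting point. A code must also decide when to begin doing so, using only the recent steps. G2 handles periodic walks, where the recent steps may not single out a suitable moment.

**Proposition 4.3:** *There is a code from $Q$ to $P$ iff there is a guide from $Q$ to $P$.*

**Proof:** Let $\gamma$ be a $k$-code, where we can assume $k\ge1$. Let $H(x)$ be the set of its values on walks ending at $x$. Call such a walk a *history* of its value. If we append a step $e$ to a history of $p$ and delete the first step, we get a history of some $p'$ with $p\,R_e\,p'$.

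For G1, take $m=k$. At the start of a walk, give each point a history, and define the first move by updating these histories. After each move, give each point in the image of the composition so far the updated history of one of its preimages in the previous image. Give the other points arbitrary histories, and continue. After $i$ moves, the histories of points in the image end with $e_1\cdots e_i$. After $k$ moves they coincide, so the image is a single point.

For G2, let $c$ be the value of $\gamma$ on the last $k$ steps of $w^k$. Updating any history along $w^k$ produces this history, and updating it along $w$ reproduces it.

Conversely, let $H$ be a guide, and put $N=\max(m,2)$. Given a doubly infinite walk $(e_t)_{t\in\mathbb Z}$, we shall choose an $e_t$-move $F_t$ for each $t$. We need two preparations.

*Periodic moves.* Call a closed walk *primitive* if it is not a proper power. From each rotation class of primitive closed walks, choose a member $a_1\cdots a_j$, and let $x_i$ be the start of $a_{i+1}$. Form a graph on the pairs $(i,p)$, with $i\in\mathbb Z/j$ and $p\in H(x_i)$. It has an edge from $(i,p)$ to $(i+1,p')$ when $p\,R_{a_{i+1}}\,p'$.

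By G1, each vertex has an outgoing edge. By G2, there is then a cycle of length $j$ reachable from every vertex. At each vertex, choose the edge along this cycle if the vertex is on it, and otherwise the first edge of a shortest path to it. This defines an $a_i$-move for each $i$. Denote it by $E[w]$, where $w$ is the rotation ending at position $i$; the rotations are distinct by primitivity. The composition of any $j|P|$ consecutive moves of this sequence is constant.

*Markers.* The *window* at time $t$ is $e_{t-2N+1}\cdots e_t$. List the $2N$-step walks having no period less than $N$ as $w_1,\ldots,w_s$. In round $i$, mark each time whose window is $w_i$, unless a time at distance less than $N$ was marked in an earlier round.

Two occurrences of $w_i$ are at least $N$ apart, so all marks are at least $N$ apart. If there is no mark at distance less than $N$ from $t$, then the window at $t$ has a period less than $N$. Whether $t$ is marked depends only on $e_{t-r}\cdots e_{t+r}$, where $r=(s+2)N$. The *episode* of a mark $t$ is the interval $[t+r+1,\,t+r+m]$. Distinct episodes are disjoint.

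We now define $F_t$.

1. If $t$ is in an episode beginning at $t_0$, let $F_t=F[e_{t_0}\cdots e_t]$.
2. Otherwise, if the window at $t$ has least period $j<N$, its last $j$ steps form a primitive closed walk $w$. Let $F_t=E[w]$.
3. In all other cases, let $F_t=F[e_t]$.

Because episodes are delayed by $r$, the move $F_t$ is determined by a bounded number of steps ending with $e_t$.

We claim that the composition of the $F_t$ over any interval $[a,b]$ of $L=r+2m+2N+N|P|$ times is constant. If the interval includes a whole episode, this follows from G1. If not, there is no mark in $[a-r-1,\,b-r-m]$. Rule 2 then applies at all the $N|P|$ times in $[a+m+N,\,b-r-m-N]$.

Two consecutive windows in this range, with least periods $j,j'<N$, overlap in $2N-1$ steps. A word of length at least $j+j'$ with periods $j$ and $j'$ has period $\gcd(j,j')$ [Fine and Wilf 1965]. The overlap includes a full period of each window, so both windows have this period, and $j=j'$. The moves in this range are thus consecutive periodic moves for a single closed walk. Their composition is constant, which proves the claim.

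Let $p_t$ be the value of $F_t\circ\cdots\circ F_{t-L+1}$. For some fixed $k$, it is a function of the last $k$ steps. Also $p_t=F_t(p_{t-1})$, since both are values of $F_t\circ\cdots\circ F_{t-L}$. This function is the required $k$-code. ∎

**Theorem 4.4:** *Let $P$ and $Q$ be finite orders, with $d=|Q|\ge1$. The following are equivalent, and it is decidable whether they hold.*

*(a) $Q$ has every preserved property that $P$ has.*

*(b) Some $P^{*n}$ contains $Q$.*

*(c) There is a guide from $Q$ to $\mathbf d\oplus P$.*

**Proof:** Clearly (b) implies (a). For the converse, consider the orders each of whose finite suborders is contained in some $P^{*n}$. By Lemmas 2.2 and 2.3, they form a preserved property, and $P$ has it.

For finite $R$, the order $(\mathbf n\oplus R)^*$ maps faithfully into $\mathbf1\oplus\mathbf n\oplus R^+$. Send a set that meets $R$ to its intersection with $R$, any other nonempty set to its largest element, and $\emptyset$ to the bottom. Also, a faithful map between finite orders induces one between their lifts, by taking images. By induction, $P^{*n}$ maps faithfully into $\mathbf n\oplus P^{+n}$.

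The image of $Q$ uses at most $d$ elements of the chain. So if (b) holds, $Q$ maps faithfully into $\mathbf d\oplus P^{+n}$, which is contained in $(\mathbf d\oplus P)^{+n}$. Lemma 4.1 and Proposition 4.3 give (c).

If (c) holds, the same two results show that $Q$ maps faithfully into some $(\mathbf d\oplus P)^{+n}$. This order is contained in $P^{*(d+n)}$, so Lemma 2.3 gives (b).

To decide (c), try each of the finitely many $H$. Let $Z_0$ consist of the pairs $(x,S)$ with $S$ a singleton subset of $H(x)$. Let $Z_{i+1}$ consist of the pairs $(x,S)$, with $\emptyset\ne S\subseteq H(x)$, such that every step $e$ from $x$ to $y$ has an $e$-move $F$ with $(y,F(S))\in Z_i$. G1 holds iff some $Z_m$ with $m\ge1$ includes all the pairs $(x,H(x))$. We can compute $Z_1,Z_2,\ldots$ until a term repeats.

G2 depends only on the triples $(x,y,R_w)$, for nonempty walks $w$ from $x$ to $y$. These form a finite set, which we can compute by closing the single steps under composition. ∎

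**Example 4.5:** Cycle conditions do not account for all preserved properties. Let $P=\mathbf2+\mathbf1$ and $Q=P\oplus P$. A closed walk in $Q$ stays within one copy of $P$, so $Q$ satisfies every cycle condition that $P$ does.

However, $P^+$ maps faithfully into $P$. So, by the proof above, $P^{*n}$ maps faithfully into $\mathbf n\oplus P$. This order has only one copy of $\mathbf2+\mathbf1$, whereas $Q$ has two, one above the other. Hence no $P^{*n}$ contains $Q$. ∎

## 5 RELATED WORK

The relevant work falls into three groups: representation by special orders, incompleteness, and constructions on power sets.

For modular orders, preservation and completeness are Lemma 2.7 and Theorem 3.2 of [Halpern 1996]. The closest work on intermediate classes concerns conditionals and belief change. Freund [1993] represented the consequence relations satisfying disjunctive rationality, and Booth and Varzinczak [2021] give them an interval-based semantics. Rott [2014] treats both interval orders and semiorders. Proposition 3.1 adapts this line of work to $\gg$, and we claim no novelty for the link between disjunction and interval orders. Those results supply postulates for particular classes. Theorem 3.4 shows that, over AX, no class whose logic lies strictly between AX and AX+L5 can be axiomatized by pure schemes.

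Cycle conditions are familiar in preference theory. See [Fishburn 1985], the $(m,n)$-Ferrers properties of Giarlotta and Watson [2014], and the forcing cycles of Hamburger et al. [2018].

Incomplete conditional logics have been known since Nute [1978], whose example derives from incompleteness in modal logic. Kocurek, Walsh, and Weiss [2026] prove that Stalnaker and Thomason's quantified conditional logic is frame incomplete. Our examples use neither quantifiers nor nested operators. This contrasts with the theorem of Lewis [1974] that logics without iterative axioms are complete for neighborhood-style semantics. The difference is that an order on worlds determines comparisons between all sets, and representing the definable sets may force new configurations among the undefinable ones.

The preservation question has an algebraic ancestor in Gautam's [1957] study of the equations that pass from an algebra to its subsets; see also [Brink 1993]. Chang [2026] considers the complementary problem of fixing a property, reflexivity or transitivity, and varying the lifting scheme, and shows that preservation is then undecidable.

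The methods of Section 4 have several precedents. Lemma 4.1 is a version of the correspondence between walks and iterated power sets used for arc colorings [Poljak and Rödl 1981] and in distributed computing [Linial 1992]. The markers are Krieger's [1982]. Salo and Törmä [2015] combine markers with conditions on periodic points to decide a related problem about two-sided block maps. Balliu et al. [2021] give certificates for the local solvability of labeling problems on rooted trees that are similar in spirit to guides.

## 6 CONCLUSION

Restating a universal property of worlds as an axiom about formulas is sound for continuum many properties. Among the nontrivial ones, it is also complete only for modularity. Once a frame complete pure extension of AX tolerates a single failure of modularity, it must tolerate every order of height 2, and then every order.

Theorem 3.4 concerns pure schemes only. For preserved properties of interval orders, the one impure axiom D suffices to restore completeness. We do not know whether there is a comparably simple repair for the other preserved properties, such as the exclusion of $\mathbf3+\mathbf3$.
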